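# The noise spectrum of the largest root and a critical dimension for maximal correlation tests of conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$. The cumulative weights of the Hermite expansion of the largest eigenvalue of $GG^T$ are determined up to absolute constants at every degree, and asymptotically at all degrees $o(p^{1/3})$. It follows that the edge-scaled covariance of the largest eigenvalue in GOE matrix diffusion decays like $1/(8u^2)$, which answers a question of Bornemann, Ferrari and Prähofer.

The result is applied to Huang's maximal correlation statistic for the conditional independence of $X$ and $Y$ given $Z\in\mathbb R^d$. Its average power against local alternatives with random signs is found under Lipschitz conditions, for bases growing at most like a small power of the sample size, with critical values computed from a known law of $X$ given $Z$. For the Gaussian kernel and a fine grid of evaluation points, as the smaller basis dimension $p$ grows, its efficiency relative to the chi-square statistic is of order $p^{-(4-d)/6}$ if $d\le3$, is asymptotic to $3/\log p$ if $d=4$, and tends to $1/\zeta(d/2-1)$ if $d\ge5$.

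## 1. Introduction

This paper is concerned with the power of maximal correlation for detecting dependence between $X$ and $Y$ given a continuous random vector $Z\in\mathbb R^d$. Following the approach of Dauxois and Nkiet [9] to unconditional independence, Huang [12] expands $X$ and $Y$ in basis functions, computes the largest kernel-weighted canonical correlation at several values of $Z$, and forms a weighted sum of the squares. In [12], the number of basis functions and the number of evaluation points are bounded by a small power of $\log n$. The terms of the sum are approximated by independent largest roots of Wishart matrices.

The bases have to grow if the test is to be consistent. It is then natural to ask how much is lost by keeping one canonical correlation out of $p$. Experience with a single random matrix suggests that almost everything is lost. A signal below the threshold of Baik, Ben Arous and Péché [2] does not change the Tracy–Widom limit of the largest root, although it can be seen in the rest of the spectrum [16].

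It is shown here that the answer in the conditional problem depends on the dimension of $Z$. Compare Huang's statistic with the chi-square statistic, which uses all the canonical correlations, and let $e_n$ be the ratio of their squared noncentrality parameters. Under the conditions of Section 3, with the Gaussian kernel, a sufficiently fine grid and $p\to\infty$,

$$
e_n\asymp p^{-(4-d)/6}\quad(d\le3),\qquad e_n\sim\frac3{\log p}\quad(d=4),\qquad e_n\to\frac1{\zeta(d/2-1)}\quad(d\ge5).
$$

For $d\ge5$, averaging over $z$ removes the Tracy–Widom noise. The test then attains the optimal detection rate against the rank one alternatives of Section 4, whose signal is far below the threshold of [2] at every $z$.

These statements require the covariance of the largest roots of two correlated Gaussian matrices, at every correlation and without logarithmic losses. This is a problem of independent interest. Chatterjee [7] and Bordenave, Lugosi and Zhivotovskiy [4] located the amount of noise at which the top eigenvector of a Wigner matrix decorrelates; see also [20]. For complex Hermitian matrices, determinantal formulas show that the limiting covariance decays like $u^{-2}$ [1, 19]. For real symmetric matrices, Bornemann, Ferrari and Prähofer [5] studied the covariance by simulation and left open whether it has the same order of decay. The closest result in the real case is the edge homogenization theorem of Landon and Xian [14]. It approximates the effect of the initial Wigner matrix on Dyson Brownian motion by a linear statistic. Its error carries a factor $p^{\epsilon}$, so it does not reach times of order $p^{-1/3}$, which is the scale considered in [5].

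Theorem 2.1 covers all scales and all aspect ratios. Its proof rests on the observation that the gradient of an invariant polynomial of degree $2K$ lies, at each point, in a space of dimension $K$. Projecting onto that space bounds the low-degree Hermite weight by the reciprocal of a Christoffel function of the empirical spectrum. This bound plays the part of the Schramm–Steif inequality [17] for Boolean functions, and it turns out to be asymptotically exact. The moment estimate used to evaluate it is of the type developed by Feldheim and Sodin [10], and is proved here by integration by parts.

The random matrix results are stated in Section 2 and the results on testing in Section 3. Section 4 contains an example, Section 5 some remarks, and Section 6 the proofs. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, and $C,c$ are positive constants. The notation $a\asymp b$ means $cb\le a\le Cb$.

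## 2. The noise spectrum of the largest root

All constants in this section are absolute. Let $1\le p\le q$, and let $G$ be a $p\times q$ matrix with i.i.d. $N(0,1)$ entries. Let $\lambda=\lambda(G)$ be the largest eigenvalue of $GG^T$, and let $\mu=E\lambda$. Since $\lambda$ is even, its Hermite (Wiener chaos) expansion has the form

$$
\lambda=\mu+\sum_{k\ge1}\lambda_k,
$$

where $\lambda_k$ is the component of degree $2k$. Put $w_k=E\lambda_k^2$. If $G'$ is an independent copy of $G$, then

$$
\Gamma(r):=\operatorname{Cov}\bigl(\lambda(G),\lambda(rG+\sqrt{1-r^2}\,G')\bigr)=\sum_{k\ge1}w_kr^{2k}.
$$

The natural unit for the $w_k$'s is

$$
v=\frac{2(\sqrt p+\sqrt q)^4}{pq}\asymp\frac qp .
$$

**Fact 1.** *One has $\lambda_1=\mu(\|G\|^2-pq)/(pq)$, $w_1=2\mu^2/(pq)\asymp v$ and $\sum_kkw_k=2\mu\asymp vp$.*

*Proof.* By orthogonal invariance, $\lambda_1$ is a multiple of $\|G\|^2-pq$, which has variance $2pq$. Integration by parts and homogeneity give $\operatorname{Cov}(\lambda,\|G\|^2)=E\langle G,\nabla\lambda\rangle=2\mu$. Also, $\sum_k2kw_k=E\|\nabla\lambda\|^2=4\mu$, and $q\le\mu\le Cq$. ∎

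**Theorem 2.1.** *For all $1\le p\le q$ and all integers $K\ge1$,*

$$
\sum_{k\le K}kw_k\asymp v\min(K^3,p). \tag{2.1}
$$

*If $K^3\le p$, then*

$$
\sum_{k\le K}kw_k=v\Bigl(\sum_{k\le K}k^2\Bigr)\Bigl(1+O\bigl((K^3/p)^{1/4}\bigr)\Bigr). \tag{2.2}
$$

In particular, $w_k/v\to k$ for each fixed $k$ as $p\to\infty$, whatever the behavior of $q/p$.

The theorem will be used in the following form. For every nonincreasing sequence $b_k\to0$,

$$
\sum_kkw_kb_k\asymp v\sum_{k^3\le p}k^2b_k,\qquad
\Bigl|\sum_kkw_kb_k-v\sum_{k^3\le p}k^2b_k\Bigr|\le Cv\sum_{k^3\le p}k^2\Bigl(\frac{k^3}p\Bigr)^{1/4}b_k. \tag{2.3}
$$

Indeed, (2.1) and (2.2) give (2.3) for $b_k=1\{k\le K\}$, and every such sequence is a nonnegative combination of these.

**Corollary 1.** *For $0\le r<1$, one has $\Gamma(r)\asymp vr^2\min\{(1-r^2)^{-2},p^{2/3}\}$ and*

$$
\Gamma(r)=\frac{vr^2}{(1-r^2)^2}\Bigl(1+O\bigl(\{p(1-r^2)^3\}^{-1/4}\bigr)\Bigr).
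$$

**Corollary 2.** *Let $A,A'$ be independent $p\times p$ GOE matrices with off-diagonal variance $1$. For $0\le t<1$, let $A_t=tA+\sqrt{1-t^2}A'$, and let $y,y_t$ be unit top eigenvectors of $A,A_t$. With $\epsilon=\{p(1-t)^3\}^{-1/4}$,*

$$
\operatorname{Cov}\bigl(\lambda_{\max}(A),\lambda_{\max}(A_t)\bigr)=\frac{2t}{p(1-t)^2}(1+O(\epsilon)),\qquad
E\langle y,y_t\rangle^2=\frac{1+t}{p(1-t)^3}(1+O(\epsilon)).
$$

The function $f_p^{\rm GOE}(u)$ of [5] is $p^{1/3}/4$ times this covariance at $t=\exp(-2up^{-1/3})$. Hence, for every $u>0$,

$$
\limsup_{p\to\infty}\bigl|8u^2f_p^{\rm GOE}(u)-1\bigr|\le Cu^{-3/4}.
$$

This answers the question in [5]. The constant agrees with the numerical observation there that $f^{\rm GOE}(u)$ is close to $\frac12f^{\rm GUE}(2u)$.

## 3. Tests of conditional independence

### 3.1. The statistics

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y,Z)$. Let $\phi(X)\in\mathbb R^p$ and $\psi(Y)\in\mathbb R^q$ be vectors of basis functions, with the constant function left out. They may depend on $n$. For a kernel $k_0$ and a bandwidth $h$, put

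$$
k_i(z)=k_0\Bigl(\frac{z-Z_i}h\Bigr),\qquad c_K=\Bigl(\int k_0^2\Bigr)^{-1},\qquad r(u)=c_K\int k_0(t)k_0(t+u)\,dt.
$$

Let $\hat\rho_1(z)\ge\dots\ge\hat\rho_p(z)$ be the sample canonical correlations of $\phi$ and $\psi$ when observation $i$ has weight proportional to $k_i(z)$. Generalized inverses are used if necessary. For evaluation points $z_1,\dots,z_{n_Z}$, define

$$
\hat\lambda(z)=c_K\Bigl(\sum_ik_i(z)\Bigr)\hat\rho_1^2(z),\qquad T=\frac1{n_Z}\sum_{j=1}^{n_Z}\hat\lambda(z_j).
$$

Then $n_ZT$ is the statistic of [12]. The statistic $T^\chi$ is obtained by replacing $\hat\rho_1^2$ with $\sum_l\hat\rho_l^2$. For step function bases, it is an average of local Pearson chi-square statistics.

The following conditions are assumed.

- **(R1)** $Z$ takes values in a bounded open set $\mathcal Z\supset[0,1]^d$, on which its density $f_Z$ is Lipschitz and bounded away from zero. The maps $z\mapsto P_{X|Z=z}$ and $z\mapsto P_{Y|Z=z}$ are Lipschitz in total variation. These laws do not depend on $n$.
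- **(K1)** $k_0$ is a probability density with $k_0(u)\le Ce^{-c\|u\|^2}$, and $h=n^{-\alpha}$ with $1/(d+4)<\alpha<1/d$.
- **(B1)** $p\le q$, and the basis functions are bounded by $1$. For all $z$, the eigenvalues of $\operatorname{Cov}(\phi|Z=z)$ and $\operatorname{Cov}(\psi|Z=z)$ are at least $\delta_n$. Moreover, $D:=pq/\delta_n\le n^{c_*}$.
- **(G1)** The $z_j$'s form the grid $\{1/m,2/m,\dots,1\}^d$, where $1/h\le m\le n$.

Here $c_*>0$ is a sufficiently small constant depending only on $d$ and $\alpha$. The range of bandwidths is that of [12], but the evaluation points may be much closer together than one bandwidth.

Let $P_0$ be the law with the marginals in (R1) under which $X$ and $Y$ are conditionally independent. Write $\mathbf Z=(Z_1,\dots,Z_n)$, and define

$$
I_k=\frac1{n_Z^2}\sum_{j,j'}r\Bigl(\frac{z_j-z_{j'}}h\Bigr)^{2k},\qquad
\sigma_n^2=\sum_{k\ge1}w_kI_k,\qquad e_n=\frac{w_1I_1}{\sigma_n^2}.
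$$

### 3.2. Asymptotic distribution and power

**Theorem 3.1.** *Suppose that (R1), (K1), (B1) and (G1) hold. Under $P_0$, both*

$$
\frac{T-E_0(T|\mathbf Z)}{\sigma_n}\qquad\text{and}\qquad\frac{T^\chi-E_0(T^\chi|\mathbf Z)}{\sqrt{2pqI_1}}
$$

*converge in distribution to $N(0,1)$. If $d=1$ and $1/4<\alpha<1/2$, the two conditional means can be replaced by $\mu$ and $pq$.*

To compare the statistics in all dimensions, both are calibrated by the conditional randomization method of [6], for which $P_{X|Z}$ has to be known. Keep the $(Y_i,Z_i)$'s, draw $X_i'$ independently from $P_{X|Z=Z_i}$, and let $T'$ be the statistic computed from the new sample. *Test 1* rejects if $T$ exceeds the $(1-a)$-quantile of the conditional law of $T'$. *Test 2* is defined in the same way from $T^\chi$. Both tests have level $a$ for every $n$.

The alternatives have the form $dP=(1+g(x,y,z))\,dP_0$. As is usual for omnibus tests [13], $g=g_n$ is drawn at random before the sample is taken, and power is averaged over $g$.

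- **(L1)** $E_0(g|X,Z)=E_0(g|Y,Z)=0$ and $\sup|g|\le4D(nh^{d/2})^{-1/2}$. The restrictions of $g$ to the cubes of side $h$ of a grid in the $z$ variable are independent, and each has the same law as its negative.

The first condition leaves the laws of $(X,Z)$ and $(Y,Z)$ unchanged. Let

$$
\xi=\operatorname{Cov}(\phi|Z)^{-1/2}\bigl(\phi(X)-E(\phi|Z)\bigr),
$$

and define $\eta$ from $\psi(Y)$ in the same way. Let $R(z)=E_0(g\,\xi\eta^T|Z=z)$, with $R=0$ outside $\mathcal Z$. The singular values of $R(z)$ are the conditional canonical correlations of $\phi$ and $\psi$ under $P$. With $E_g$ denoting the average over $g$, put

$$
\Delta_n=\frac{nh^dc_K}{\sqrt{2pqI_1}}\cdot\frac1{n_Z}\sum_jf_Z(z_j)\,E_g\Bigl\|\int k_0(u)R(z_j-hu)\,du\Bigr\|^2.
$$

**Theorem 3.2.** *Suppose that (R1), (K1), (B1), (G1) and (L1) hold. Then the average powers of tests 1 and 2 are, respectively,*

$$
\Phi\bigl(\sqrt{e_n}\,\Delta_n-\Phi^{-1}(1-a)\bigr)+o(1)\qquad\text{and}\qquad\Phi\bigl(\Delta_n-\Phi^{-1}(1-a)\bigr)+o(1).
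$$

Thus $e_n$ is the ratio of the squared noncentrality parameters, and it is the same for all alternatives satisfying (L1). It will be called the efficiency of test 1.

### 3.3. The critical dimension

The size of $e_n$ is governed by the behavior of $r$ at the origin.

- **(K2)** As $u\to0$, $1-r(u)=\|u\|^\beta\{L(u/\|u\|)+o(1)\}$, where $0<\beta\le2$ and $L$ is positive and continuous.

Every kernel with a square integrable weak gradient has $\beta=2$. The uniform kernels on a ball and on a cube have $\beta=1$.

**Theorem 3.3.** *Suppose that (K1), (K2) and (G1) hold and $q\ge p\to\infty$. Then*

$$
\frac1{e_n}\asymp\frac{p^{2/3}}{n_Zh^d}+
\begin{cases}p^{(2\beta-d)/(3\beta)},&d<2\beta,\\ \log p,&d=2\beta,\\ 1,&d>2\beta.\end{cases} \tag{3.1}
$$

*Suppose also that $n_Zh^d/p^{2/3}\to\infty$. If $d>2\beta$, then*

$$
e_n\to\int r^2\Big/\int\frac{r^2}{(1-r^2)^2}>0 .
$$

*If $d=2\beta$, then*

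$$
e_n\log p\to3\int r^2\Big/\int\exp\{-2L(u/\|u\|)\|u\|^\beta\}\,du .
$$

The reason for the transition can be seen from Corollary 1. Down to the Tracy–Widom scale, the covariance of the largest roots at $z$ and $z+hu$ behaves like $\|u\|^{-2\beta}$. This singularity is integrable exactly when $d>2\beta$.

## 4. An example

Suppose that (R1) holds and that $X$ and $Y$ take values in $[0,1]$, with conditional densities bounded away from zero. Divide $[0,1]$ into $p+1$ equal intervals, and let $\phi=\psi$ consist of the indicators of the first $p$. One can take $\delta_n=c/(p+1)^2$, so (B1) holds for large $n$ if $p\le n^{c_*/5}$.

Let $k_0$ be the standard normal density, as in [12]. Then $r(u)=e^{-\|u\|^2/4}$ and $\int r^{2k}=(2\pi/k)^{d/2}$. When $p\to\infty$ and $n_Zh^d/p^{2/3}\to\infty$, Theorem 3.3 gives the following efficiencies.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
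| $e_n$ | $\asymp p^{-1/2}$ | $\asymp p^{-1/3}$ | $\asymp p^{-1/6}$ | $\sim3/\log p$ | $\to0.383$ | $\to0.608$ | $\to0.924$ |

The last three entries are rounded values of $1/\zeta(d/2-1)$. If the evaluation points are instead about one bandwidth apart, then $e_n\asymp p^{-2/3}$ in every dimension.

Now consider alternatives with a single nonzero conditional canonical correlation. On each cube $B$ in (L1), let

$$
g=\rho_n\langle u_B,\xi\rangle\langle v_B,\eta\rangle, \tag{4.1}
$$

where the $u_B$'s and $v_B$'s are independent and uniform on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. The maximal nonlinear conditional correlation $\rho_1(X,Y|Z)$ of [12] is then identically $\rho_n$. The next result holds for general bases and kernels.

**Corollary 3.** *Suppose that (R1), (K1), (B1) and (G1) hold. Let $\rho_*^2=\sqrt{pq}/(nh^{d/2})$, and consider (4.1) with $0\le\rho_n\le(pq)^{1/4}\rho_*$.*

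(i) *If $\rho_n/\rho_*\to0$, every test of level $a$ under $P_0$ has average power at most $a+o(1)$.*

(ii) *The average power of test 2 tends to $1$ if and only if $\rho_n/\rho_*\to\infty$.*

(iii) *The average power of test 1 tends to $1$ if and only if $e_n^{1/4}\rho_n/\rho_*\to\infty$.*

Hence, under (K2) and as $p\to\infty$, test 1 attains the optimal rate $\rho_*$ against (4.1) exactly when $d>2\beta$ and $n_Zh^d\ge cp^{2/3}$.

## 5. Concluding remarks

The efficiency of the maximal correlation test has been reduced to the Hermite spectrum of the largest Wishart root, and the cumulative spectrum has been determined. Some remarks follow.

1. The choice of kernel affects the rate of detection. For $d=3$ and a fine grid, the efficiency of test 1 tends to zero with the Gaussian kernel and has a positive limit with a uniform kernel.
2. Knowledge of $P_{X|Z}$ is used only for calibration, and some restriction on the null is unavoidable [18]. The proof shows that Theorem 3.2 also holds with the true conditional quantiles given $\mathbf Z$ under $P_0$. For $d=1$ and $1/4<\alpha<1/2$, it holds with the normal critical values from Theorem 3.1, which involve no unknown quantities. The local bootstrap of [12] is not analyzed here.
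3. The comparison concerns weak dependence spread over the range of $Z$. It does not cover strong dependence confined to a few windows.
4. For $d<2\beta$, only the order of $e_n$ is obtained. Neither $c_*$ nor the exponent $1/4$ in (2.2) has been optimized.

## 6. Proofs

### 6.1. Proof of Theorem 2.1

Let $\gamma=\sqrt{p/q}$, $W=GG^T$ and $H=(W-(p+q)I)/\sqrt{pq}$. Let $x_1\ge\dots\ge x_p$ be the eigenvalues of $H$. With $\omega(x)=1+\gamma^2+\gamma x$, we have $W=q\,\omega(H)$ and $v=2q\,\omega(2)^2/p$. For a polynomial $f$, put

$$
\tau(f)=\operatorname{tr}\,\omega(H)f(H),\qquad V_f=f(H)G .
$$

Then $\langle V_f,V_{\tilde f}\rangle=q\,\tau(f\tilde f)$.

Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{j+1}=xU_j-U_{j-1}$. Thus $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$ and $U_j(2)=j+1$. Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. The following identities are standard:

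$$
U_iU_j=\sum_{s=0}^{\min(i,j)}U_{i+j-2s},\qquad U_l'=\sum_{j=l-1,l-3,\dots}(j+1)U_j,\qquad U_l[x,y]=\sum_{a+b=l-1}U_a(x)U_b(y).
$$

For $P_l=U_l+\gamma U_{l-1}$, $l\ge0$, the recurrence and the last identity give

$$
\omega U_l=P_l+\gamma P_{l+1},\qquad(x+\gamma)P_l=P_{l+1}+\omega U_{l-1},\qquad P_l[x,y]=\sum_{a+b=l-1}P_a(x)U_b(y). \tag{6.1}
$$

Let $\Theta_l=\operatorname{tr}P_l(H)$, so that $\Theta_0=p$. If $f=\sum_bc_bU_b$ with all $c_b\ge0$, the first identity in (6.1) shows that

$$
\tau(f)=pc_0+\sum_{l=1}^{\deg f+1}c_l'\,\Theta_l,\qquad c_l'\ge0,\qquad\sum_llc_l'\le2f(2). \tag{6.2}
$$

**Lemma 1.** *Let $l_1,\dots,l_m$ be positive integers with sum $L$, where $20L^3\le p$. Then*

$$
|E\,\Theta_{l_1}\cdots\Theta_{l_m}|\le A_m\,l_1\cdots l_m,\qquad A_m=4^mm!.
$$

*Proof.* Differentiating each factor of $W^sG$ in turn gives

$$
\operatorname{div}(W^sG)=q\operatorname{tr}W^s+\sum_{j=0}^{s-1}\operatorname{tr}W^j\operatorname{tr}W^{s-j}+s\operatorname{tr}W^s .
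$$

By linearity,

$$
\operatorname{div}V_f=q\operatorname{tr}f(H)+\gamma^{-1}\Bigl(\sum_{i,j}f[x_i,x_j]\,\omega(x_j)+\tau(f')\Bigr).
$$

Also, $\langle G,V_f\rangle=q\operatorname{tr}f(H)+q\gamma\operatorname{tr}\{(H+\gamma I)f(H)\}$ and $\nabla\Theta_l=2V_{P_l'}/\sqrt{pq}$.

Let $F=\Theta_{l_2}\cdots\Theta_{l_m}$, and let $F_i$ be this product with $\Theta_{l_i}$ left out. Apply the integration by parts formula

$$
E\langle G,V_f\rangle F=E\bigl(F\operatorname{div}V_f+\langle V_f,\nabla F\rangle\bigr)
$$

with $f=P_l$, divide by $q\gamma$, and use (6.1). The term with $a=0$ cancels the term $\tau(U_{l-1})$ on the left, and we obtain

$$
E\,\Theta_{l+1}F=\frac1p\sum_{a=1}^{l-1}E\,\Theta_a\tau(U_{l-1-a})F+\frac1pE\,\tau(P_l')F+\frac2p\sum_{i=2}^mE\,\tau(P_lP_{l_i}')F_i. \tag{6.3}
$$

We use induction on $L$, starting from the empty product. Let $l_1$ be the smallest index and let $0\le l<l_1$, so that $l\le L/m$. Put $\epsilon=L^3/p$. Every polynomial inside $\tau$ in (6.3) has nonnegative Chebyshev coefficients, so it can be expanded by (6.2). Each resulting product has index sum less than $L$, and the induction hypothesis applies to it.

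The constant terms in the first sum contribute $1\{l\ge2\}E\,\Theta_{l-1}F$. After division by $l_2\cdots l_m$, the other contributions are bounded in absolute value as follows.

- The rest of the first sum contributes at most $p^{-1}\sum_a2a(l-a)A_{m+1}\le\epsilon m^{-3}A_{m+1}\le8\epsilon A_m$.
- The coefficient of $U_j$ in $P_l'$ is at most $j+1$. So $P_l'$ has $c_0\le1$ and $P_l'(2)\le l^3$, and the second term contributes at most $A_{m-1}+2\epsilon A_m\le(1/4+2\epsilon)A_m$.
- The polynomial $P_lP_{l_i}'$ has $c_0\le2l+1\le2l_i$, and its value at $2$ is at most $2l_i^4$. The last sum, which is empty for $m=1$, contributes at most $4(m-1)A_{m-2}+8\epsilon A_{m-1}\le(1/8+2\epsilon)A_m$.

Since $3/8+12\epsilon<1$,

$$
\bigl|E(\Theta_{l+1}-1\{l\ge2\}\Theta_{l-1})F\bigr|\le A_m\,l_2\cdots l_m .
$$

Summing over $l+1=l_1,l_1-2,\dots$, which gives at most $l_1$ terms, completes the induction. ∎

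We now prove (2.2), first for $\epsilon:=K^3/p$ smaller than a small absolute constant. Write $S_K=\sum_{k\le K}k^2$, so that $vS_K\asymp q\epsilon$.

*Step 1. Two exceptional events.* Let $\Xi$ be the $K\times K$ matrix with entries $\tau(U_iU_j)/p-1\{i=j\}$, $0\le i,j<K$. Lemma 1 gives $E\,\Theta_l^2\le36l^2$ for $1\le l\le2K$. By (6.2), the $(i,j)$ entry of $\Xi$ has $L^2$ norm at most $12(i+1)(j+1)/p$. Hence

$$
E\|\Xi\|^2\le144\epsilon^2. \tag{6.4}
$$

In the present normalization, Theorem 2 of Ledoux and Rider [15] gives, for all $p\le q$ and $0<t\le1$,

$$
P(x_1\ge2+t)\le Ce^{-cpt^{3/2}},\qquad P(x_1\le2-t)\le Ce^{-cp^2t^3}.
$$

Let $\mathcal E_1=\{|x_1-2|>\epsilon^{1/4}K^{-2}\}$ and $\mathcal E_2=\{\|\Xi\|>\epsilon^{1/4}\}$. Then $P(\mathcal E_1)\le C\exp(-c\epsilon^{-5/8})$ and $P(\mathcal E_2)\le144\epsilon^{3/2}$. Since $\|\nabla\lambda\|^2=4\lambda$ and $E\lambda^6\le Cq^6$, Hölder's inequality yields

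$$
E(\|\nabla\lambda\|^2;\mathcal E_1)\le Cq\epsilon^{3/2},\qquad E(\|\nabla\lambda\|^2;\mathcal E_2)\le Cq\epsilon^{5/4}. \tag{6.5}
$$

Outside $\mathcal E_1$ we can write $x_1=2\cos\theta$, with $\theta$ real or imaginary and $K^2|\theta|^2\le C\epsilon^{1/4}$. Therefore

$$
\omega(x_1)U_j(x_1)=\omega(2)(j+1)\bigl(1+O(\epsilon^{1/4})\bigr),\qquad0\le j<K. \tag{6.6}
$$

Finally, $\nabla\lambda=2yy^TG$ almost surely, where $y$ is the top eigenvector of $W$. So

$$
\langle\nabla\lambda,V_f\rangle=2q\,\omega(x_1)f(x_1). \tag{6.7}
$$

*Step 2. The upper bound.* Let $\lambda_{\le K}=\lambda_1+\dots+\lambda_K$. Its gradient is the $L^2$ projection of $\nabla\lambda$ onto the matrix-valued polynomials of degree at most $2K-1$. Thus

$$
\mathcal D_K:=\sum_{k\le K}2kw_k=E\|\nabla\lambda_{\le K}\|^2=E\langle\nabla\lambda,\nabla\lambda_{\le K}\rangle .
$$

The polynomial $\lambda_{\le K}$ is invariant under left and right orthogonal transformations, because $\lambda$ and the Gaussian law are. On diagonal matrices it is a symmetric polynomial of degree at most $K$ in the squared entries. By the singular value decomposition, it is therefore a polynomial in $\operatorname{tr}W,\dots,\operatorname{tr}W^K$. Since $\nabla\operatorname{tr}W^j=2jW^{j-1}G$, for every $G$,

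$$
\nabla\lambda_{\le K}(G)\in\mathcal K(G):=\{f(H)G:\deg f<K\}.
$$

Let $\Pi_G$ be the orthogonal projection of $\mathbb R^{p\times q}$ onto $\mathcal K(G)$. Then $\mathcal D_K=E\langle\Pi_G\nabla\lambda,\nabla\lambda_{\le K}\rangle$, and the Cauchy–Schwarz inequality gives

$$
\mathcal D_K\le E\|\Pi_G\nabla\lambda\|^2 .
$$

Outside $\mathcal E_2$, every $f=\sum_{j<K}c_jU_j$ satisfies $\tau(f^2)\ge p(1-\epsilon^{1/4})\sum_jc_j^2$. By (6.6) and (6.7), outside $\mathcal E_1\cup\mathcal E_2$,

$$
\|\Pi_G\nabla\lambda\|^2=\sup_{\deg f<K}\frac{4q\,\omega(x_1)^2f(x_1)^2}{\tau(f^2)}
\le\frac{4q\sum_{j<K}\omega(x_1)^2U_j(x_1)^2}{p(1-\epsilon^{1/4})}\le2vS_K(1+C\epsilon^{1/4}).
$$

On $\mathcal E_1\cup\mathcal E_2$, use $\|\Pi_G\nabla\lambda\|\le\|\nabla\lambda\|$ and (6.5). Since $q\epsilon^{5/4}\asymp vS_K\epsilon^{1/4}$, it follows that $\mathcal D_K\le2vS_K(1+C\epsilon^{1/4})$.

*Step 3. The lower bound.* Take $f=\sum_{j<K}(j+1)U_j$. The entries of $V_f$ are polynomials in $G$ of degree at most $2K-1$, so

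$$
\mathcal D_K\ge\frac{(E\langle\nabla\lambda,V_f\rangle)^2}{E\|V_f\|^2}.
$$

By (6.4), $E\|V_f\|^2=qE\tau(f^2)\le pqS_K(1+12\epsilon)$. Outside $\mathcal E_1$, (6.6) and (6.7) give

$$
\langle\nabla\lambda,V_f\rangle=2q\,\omega(2)S_K\bigl(1+O(\epsilon^{1/4})\bigr).
$$

By (6.5) and the Cauchy–Schwarz inequality, the contribution of $\mathcal E_1$ to $E\langle\nabla\lambda,V_f\rangle$ is at most $C(q\epsilon^{3/2}\cdot pqS_K)^{1/2}\le CqS_K\epsilon^{1/4}$ in absolute value. Hence $\mathcal D_K\ge2vS_K(1-C\epsilon^{1/4})$.

This proves (2.1) and (2.2) for $K^3\le\epsilon_0p$, where $\epsilon_0$ is a small absolute constant. For $K^3>\epsilon_0p$, the upper bound in (2.1) is given by Fact 1. The lower bound follows from monotonicity in $K$ if $\epsilon_0p\ge1$, and from $w_1\asymp v$ otherwise. For $\epsilon_0p<K^3\le p$, (2.2) follows from (2.1). ∎

### 6.2. Proofs of Corollaries 1 and 2

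For Corollary 1, apply (2.3) with $b_k=t^k/k$ and $t=r^2$. The first claim follows from $\sum_{k^3\le p}kt^k\asymp t\min\{(1-t)^{-2},p^{2/3}\}$. For the second, note that $\sum_kkt^k=t/(1-t)^2$. Both the omitted terms with $k^3>p$ and the error in (2.3) are bounded by

$$
Cvp^{-1/4}\sum_kk^{7/4}t^k\le Cvp^{-1/4}t(1-t)^{-11/4}.
$$

For Corollary 2, fix $p$ and let $q\to\infty$. By the central limit theorem, $(GG^T-qI)/\sqrt q$ and its counterpart for $rG+\sqrt{1-r^2}G'$ converge jointly to $(A,A_t)$ with $t=r^2$. Their fourth moments are bounded. Hence

$$
\sum_k(w_k/q)t^k\to\operatorname{Cov}\bigl(\lambda_{\max}(A),\lambda_{\max}(A_t)\bigr)=:\sum_k\bar w_kt^k .
$$

The coefficients are bounded, so $w_k/q\to\bar w_k$ for each $k$. Also $v/q\to2/p$. Thus (2.1)–(2.3) hold for $\bar w_k$ with $2/p$ in place of $v$, which gives the first formula.

Write $A=(B+B^T)/\sqrt2$ with $B$ standard Gaussian. The gradient of $\lambda_{\max}(A)$ with respect to $B$ is $\sqrt2\,yy^T$, so $2E\langle y,y_t\rangle^2=\sum_kk\bar w_kt^{k-1}$. Apply (2.3) with $b_k=t^{k-1}$, use $\sum_kk^2t^{k-1}=(1+t)/(1-t)^3$, and bound the errors as above. ∎

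### 6.3. Proof of Theorem 3.1

The arguments here and in Section 6.4 are written for $T$. They apply to $T^\chi$ after replacing $\lambda(G)$ by $\|G\|^2$, for which $\mu=pq$, $w_1=2pq$ and $w_k=0$ for $k\ge2$.

Let $N=nh^d$ and $\kappa=N^{-1/2}+h+N^{1/2}h^2$. By (K1), $\kappa$ is bounded by a negative power of $n$. Write $\tilde O(b)$ for a quantity of norm at most $C(D\log n)^{C'}b$, where $C'$ depends only on $d$. The constant $c_*$ is chosen so small that each of the finitely many terms of the form $\tilde O(n^{-c})$ below tends to zero. A quantity is called *negligible* if it is $O(n^{-A})$ for every $A$. Since $r$ is continuous and $r(0)=1$, we have $I_1\ge ch^d$, and so $\sigma_n^2\ge ch^d$.

**Fact 2.** *Let $S$ be a sum of $\tilde O(N)$ independent centered vectors of dimension $\tilde O(1)$, each of norm $\tilde O(N^{-1/2})$. Let $\bar S$ be centered Gaussian with the same covariance. If $|F(x)-F(y)|\le C(1+\|x\|+\|y\|)^3\|x-y\|$, then $EF(S)-EF(\bar S)=\tilde O(N^{-1/6})$.*

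*Proof.* Let $F_\epsilon$ be the convolution of $F$ with $N(0,\epsilon^2I)$. Then $|F-F_\epsilon|(x)\le\tilde O(\epsilon)(1+\|x\|)^3$, and the third derivatives of $F_\epsilon$ are $\tilde O(\epsilon^{-2})(1+\|x\|)^3$. Replace the summands one at a time by Gaussian vectors with the same covariance, and use Taylor's formula. All intermediate sums have sixth moments $\tilde O(1)$, so the total error is $\tilde O(\epsilon+\epsilon^{-2}N^{-1/2})$. Take $\epsilon=N^{-1/6}$. ∎

*Step 1. The design.* Set $k_i(z)=0$ whenever $\|Z_i-z\|>h\log n$. This truncation is justified in Step 2. Call two grid points *close* if their distance is at most $3h\log n$. By Bernstein's inequality and a union bound, there is an event $\Omega_n$, determined by $\mathbf Z$ and with probability tending to one, on which the following holds for all close $z,z'$. There are $\tilde O(N)$ indices with $k_i(z)\ne0$, and

$$
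\sum_ik_i(z)=Nf_Z(z)(1+\tilde O(\kappa)),\qquad
\sum_ik_i(z)k_i(z')=\frac{Nf_Z(z)}{c_K}\Bigl\{r\Bigl(\frac{z-z'}h\Bigr)+\tilde O(\kappa)\Bigr\}. \tag{6.8}
$$

Unless stated otherwise, we condition on a design in $\Omega_n$. All estimates are uniform over such designs.

*Step 2. Linearization.* Under $P_0$, the vectors $\xi_i,\eta_i$ are independent and centered, with identity covariance and norm $\tilde O(1)$. Define

$$
a_i(z)=\frac{k_i(z)}{(\sum_jk_j(z)^2)^{1/2}},\qquad\hat G(z)=\sum_ia_i(z)\xi_i\eta_i^T .
$$

Canonical correlations are affine invariant. So we may standardize every $\phi(X_i)$ by the conditional mean and covariance at $z$. By (R1) and (B1), if $k_i(z)\ne0$ the result is $B_i\xi_i+\nu_i$, with nonrandom $B_i=I+\tilde O(h)$ and $\nu_i=\tilde O(h)$. The same applies to $\psi(Y_i)$.

The weights $\pi_i=k_i(z)/\sum_jk_j(z)$ are $O(1/N)$. By Hoeffding's inequality, the following hold outside an event of negligible probability.

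- The two weighted means are $\tilde O(N^{-1/2}+h)$.
- The two weighted covariance matrices are $I+\tilde O(\kappa)$.
- The weighted cross-covariance matrix is $\sum_i\pi_i\xi_i\eta_i^T+\tilde O(hN^{-1/2}+h^2+N^{-1})$.
- $\hat G(z)=\tilde O(1)$.

The error in the third statement is $\tilde O(\kappa N^{-1/2})$. By (6.8), $c_K\sum_ik_i(z)^2/\sum_ik_i(z)=1+\tilde O(\kappa)$. Since $\hat\lambda(z)$ and $\hat G(z)$ are always bounded by a power of $n$, we conclude that

$$
\hat\lambda(z)=\lambda(\hat G(z))+\tilde O(\kappa)\qquad\text{and}\qquad\hat\lambda(z)=\tilde O(1)\qquad\text{in }L^6. \tag{6.9}
$$

The total weight removed by the truncation is negligible by (K1). When the two standardized covariance matrices are at least $I/2$, the truncation therefore changes $\hat\lambda(z)$ negligibly. So its effect on $T$ is negligible in $L^1$. Each of these two matrices depends only on the $X_i$'s or only on the $Y_i$'s, so the same is true under (L1).

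*Step 3. The variance.* The entries of $\hat G(z)$ are uncorrelated with variance one. For close $z,z'$, the cross-covariance of $\hat G(z)$ and $\hat G(z')$ is the identity times

$$
\sum_ia_i(z)a_i(z')=r\bigl((z-z')/h\bigr)+\tilde O(\kappa).
$$

By Fact 1, $\Gamma$ is Lipschitz with constant $4\mu$. Hence (6.9) and Fact 2 give

$$
\operatorname{Cov}\bigl(\hat\lambda(z),\hat\lambda(z')\bigr)=\Gamma\bigl(r((z-z')/h)\bigr)+\tilde O(\kappa^{1/3}). \tag{6.10}
$$

For pairs that are not close, the covariance is zero and the term involving $\Gamma$ is negligible. The proportion of close pairs is $\tilde O(h^d)$. Thus

$$
\operatorname{Var}T=\sigma_n^2+\tilde O(h^d\kappa^{1/3})=\sigma_n^2(1+o(1)).
$$

*Step 4. Normality.* Group the grid points into cubes of side $3h\log n$. This expresses $(T-ET)/\sigma_n$ as a sum of $O(h^{-d})$ centered variables, each of $L^3$ norm $\tilde O(h^{d/2})$, with a dependency graph of degree at most $3^d$.

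By Theorem 2.7 of Chen and Shao [8], a standardized sum of $V$ centered variables with $L^3$ norms at most $b$ and a dependency graph of bounded degree is within $O(Vb^3)$ of $N(0,1)$ in Kolmogorov distance. Here $Vb^3=\tilde O(h^{d/2})\to0$, which proves the first claim.

For the last claim, we use the theorem of Bentkus [3]. If a sum of independent centered vectors $\chi_i\in\mathbb R^k$ has identity covariance, then its probabilities of convex sets differ from the Gaussian ones by at most $Ck^{1/4}\sum_iE\|\chi_i\|^3$. Apply this to $\hat G(z)$ and the convex sets $\{\lambda\le t\}$, and integrate over $t\le\tilde O(1)$. Together with (6.9), this gives $ET=\mu+\tilde O(\kappa)$. If $d=1$ and $1/4<\alpha<1/2$, then $\kappa/h^{1/2}$ is bounded by a negative power of $n$, so the error is $o(\sigma_n)$. ∎

### 6.4. Proof of Theorem 3.2

*Step 1. The critical value.* Under $P_0$, the matrix $\hat G(z)$ is uncorrelated with the matrix $\hat G'(z')$ computed from the resampled data. As in (6.10), the corresponding largest roots have covariance $\tilde O(\kappa^{1/3})$. Steps 3 and 4 above, applied to linear combinations, show that the standardized $T$ and $T'$ converge jointly to independent standard normal variables.

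We now use the argument of Hoeffding [11]. Given the $(Y_i,Z_i)$'s, the statistics $T$ and $T'$ are i.i.d. So the conditional distribution function of the standardized $T'$ at $x$ has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. The critical value is therefore

$$
E_0(T|\mathbf Z)+\sigma_n\{\Phi^{-1}(1-a)+o_P(1)\}. \tag{6.11}
$$

It depends only on the $(Y_i,Z_i)$'s, so (6.11) also holds under the alternatives.

*Step 2. Local likelihood ratios.* Let $P_1$ be the law of the sample averaged over $g$, and put $g_i=g(X_i,Y_i,Z_i)$. By (L1), $g_i=\tilde O(h^{d/4}N^{-1/2})$. For a set $J$ of $\tilde O(N)$ indices, the likelihood ratio of the observations in $J$ is $\mathcal L_J=E_g\prod_{i\in J}(1+g_i)$.

Expand the product. Terms of odd order vanish after averaging over $g$. For fixed $g$, products over distinct index sets are orthogonal under $P_0$, and those of order $j$ have total squared norm at most $(|J|\sup g^2)^j$. Here $|J|\sup g^2=\tilde O(h^{d/2})$. Hence, in $L^2(P_0)$,

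$$
\mathcal L_J=1+\tilde O(h^{d/2}),\qquad\mathcal L_J=1+E_g\sum_{i<j;\ i,j\in J}g_ig_j+\tilde O(h^d). \tag{6.12}
$$

By the first estimate, (6.9) and the Cauchy–Schwarz inequality, both (6.10) and the bound $E\hat\lambda(z)^3=\tilde O(1)$ remain valid under $P_1$. Observations in different cubes of (L1) are independent under $P_1$, so the dependency graph in Section 6.3 is still valid for large $n$. Therefore $(T-E_1T)/\sigma_n$ converges to $N(0,1)$ under $P_1$.

*Step 3. The shift of the mean.* Fix $z$ and $g$. Let $J=\{i:k_i(z)\ne0\}$ and $\Lambda=h^{-d/4}\sum_{i\in J}g_i$. The sum $\sum_{i\in J}(g_i^2-E_0g_i^2)$ has $L^2$ norm $\tilde O(h^{d/2}N^{-1/2})$, so

$$
2\sum_{i<j}g_ig_j=h^{d/2}\bigl\{\Lambda^2-E_0\Lambda^2+\tilde O(N^{-1/2})\bigr\}\qquad\text{in }L^2(P_0).
$$

Moreover, $E_0\,\Lambda\hat G(z)=h^{-d/4}M(z)$, where $M(z)=\sum_ia_i(z)R(Z_i)$.

Let $(G,\bar\Lambda)$ be centered Gaussian with the covariance of $(\hat G(z),\Lambda)$. Then $\bar\Lambda$ is the sum of $h^{-d/4}\langle M(z),G\rangle$ and a centered variable independent of $G$. Only $\lambda_1$ is correlated with a quadratic polynomial, so Fact 1 gives

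$$
h^{d/2}\operatorname{Cov}\bigl(\lambda(G),\bar\Lambda^2\bigr)=\operatorname{Cov}\bigl(\lambda_1(G),\langle M(z),G\rangle^2\bigr)=\frac{2\mu}{pq}\|M(z)\|^2 .
$$

Combining this with (6.9), (6.12) and Fact 2, we obtain

$$
E_1\hat\lambda(z)-E_0\hat\lambda(z)=\frac\mu{pq}E_g\|M(z)\|^2+\tilde O(h^{d/2}\kappa^{1/3}+h^d).
$$

The error is $o(\sigma_n)$.

It remains to remove the dependence on the design. We have $R=\tilde O(h^{d/4}N^{-1/2})$. Computing the mean and variance of $\sum_ik_i(z)R(Z_i)$ and using (6.8) gives

$$
M(z)=\sqrt{Nc_Kf_Z(z)}\int k_0(u)R(z-hu)\,du+\tilde O(h^{d/4}\kappa).
$$

This holds in mean square over the design on $\Omega_n$, uniformly in $z$ and $g$. The main term is $\tilde O(h^{d/4})$. Averaging over the grid and using $w_1=2\mu^2/(pq)$, we find

$$
\frac{E_1(T|\mathbf Z)-E_0(T|\mathbf Z)}{\sigma_n}=\frac\mu{pq}\cdot\frac{\sqrt{2pqI_1}}{\sigma_n}\,\Delta_n+o_P(1)=\sqrt{e_n}\,\Delta_n+o_P(1).
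$$

The theorem follows from this, (6.11) and Step 2. ∎

### 6.5. Proof of Theorem 3.3

Let $s=1/(mh)\le1$, so that $s^d=1/(n_Zh^d)$. Counting the pairs of grid points with a given difference gives

$$
h^{-d}I_k=s^d\sum_{j\in\mathbb Z^d}r(sj)^{2k}\prod_{i=1}^d(1-|j_i|/m)_+ . \tag{6.13}
$$

The function $r$ is continuous and has Gaussian decay. It is less than $1$ away from the origin, since equality would make $k_0$ periodic. Together with (K2), this shows that $r(u)^2\le e^{-c\|u\|^\beta}$ for all $u$, and $r(u)^2\ge e^{-C\|u\|^\beta}$ for small $u$. Hence, uniformly in $k$,

$$
h^{-d}I_k\asymp s^d+k^{-d/\beta}. \tag{6.14}
$$

Apply (2.3) with $b_k=I_k/k$. Since $w_1\asymp v$ and $I_1\asymp h^d$,

$$
1/e_n\asymp\sum_{k^3\le p}k\,(s^d+k^{-d/\beta}),
$$

which is (3.1).

Suppose now that $s^dp^{2/3}\to0$. For fixed $k$, (6.13) is a Riemann sum and converges to $\int r^{2k}$. Also $w_1/v\to1$ by (2.2).

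If $d>2\beta$, then (6.14) bounds the tail of $h^{-d}\sum_{k^3\le p}kI_k$ beyond $K$ by $Cs^dp^{2/3}+CK^{2-d/\beta}$. It shows in the same way that the error in (2.3) is $o(vh^d)$. Thus

$$
\frac{\sigma_n^2}{vh^d}\to\sum_kk\int r^{2k}=\int\frac{r^2}{(1-r^2)^2}.
$$

If $d=2\beta$, then $k^2h^{-d}I_k$ is a Riemann sum for $r(k^{-1/\beta}u)^{2k}$ with mesh $sk^{1/\beta}$. The mesh tends to zero uniformly over $k^3\le p$, and the integrand is dominated by $e^{-c\|u\|^\beta}$. So, along any sequence $k\to\infty$ with $k^3\le p$,

$$
k^2h^{-d}I_k\to J_\infty:=\int\exp\{-2L(u/\|u\|)\|u\|^\beta\}\,du .
$$

Hence $h^{-d}\sum_{k^3\le p}kI_k\sim(J_\infty/3)\log p$. The error in (2.3) is $O(vh^d)$ by (6.14), and the last claim follows. ∎

### 6.6. Proof of Corollary 3

By (B1), $\|\xi\|\|\eta\|\le4\sqrt{pq}/\delta_n$, so (4.1) satisfies (L1). On the cube $B$ we have $R=\rho_nu_Bv_B^T$. These matrices are independent and centered, so

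$$
E_g\Bigl\|\int k_0(u)R(z-hu)\,du\Bigr\|^2=\rho_n^2\sum_B\Bigl(\int_{z-hu\in B\cap\mathcal Z}k_0(u)\,du\Bigr)^2\asymp\rho_n^2 .
$$

The lower bound holds because a bounded number of cubes carry half the mass of the kernel. Since $I_1\asymp h^d$, we obtain $\Delta_n\asymp\rho_n^2/\rho_*^2$. Parts (ii) and (iii) now follow from Theorem 3.2.

For (i), let $N_B$ be the number of $Z_i$'s in $B$, and let $\mathcal L=dP_1/dP_0$ be the likelihood ratio of the whole sample. Let $u_B',v_B'$ be independent copies of $u_B,v_B$. Then

$$
E_0(\mathcal L^2|\mathbf Z)=\prod_BE\bigl(1+\rho_n^2\langle u_B,u_B'\rangle\langle v_B,v_B'\rangle\bigr)^{N_B}\le\prod_BE\exp\bigl(N_B\rho_n^2\langle u_B,u_B'\rangle\langle v_B,v_B'\rangle\bigr).
$$

The two inner products are independent and symmetric. Their even moments are at most those of $N(0,1/p)$ and $N(0,1/q)$. Each factor is therefore at most $(1-N_B^2\rho_n^4/(pq))^{-1/2}$, provided that $N_B^2\rho_n^4<pq$.

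Since $\sum_BN_B^2=O_P(n^2h^d)$,

$$
\sum_B\frac{N_B^2\rho_n^4}{pq}=O_P(\rho_n^4/\rho_*^4)=o_P(1).
$$

Thus $E_0(\mathcal L^2|\mathbf Z)\to1$ in probability. The total variation distance between the laws of the sample under $P_0$ and $P_1$ tends to zero, which proves (i). ∎
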